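\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\Crit}{Crit}

\title{Freezing the profile:\\ a short proof that a Gaussian mixture\\ has finitely many modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that a finite mixture of multivariate Gaussians with arbitrary covariance matrices has finitely many critical points. The proofs by Am\'endola and Rodriguez (2026) and Okuno (2026), both building on Wang (2026), compare two bounds on a transcendence degree, one of which is Ax's theorem. We need neither bound. We show directly that a weighted sum of the component log-densities is constant along any analytic path of critical points. For Gaussians this sum has its unique maximum at the starting point, so the path cannot move. The argument also gives the ridgeline criterion of Am\'endola and Rodriguez under weaker hypotheses, and it covers all mixtures of log-concave polynomial--exponential densities.
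\end{abstract}

\section{Introduction}

The modes of a Gaussian mixture, that is, the local maxima of its density, serve as cluster centers in methods such as mean shift \cite{CP} and modal EM \cite{LRL}. They are hard to count. On the line, $k$ components give at most $k$ modes, but in $\RR^d$ two components can already give $d+1$ \cite{RayRen}. The general upper bounds of Am\'endola, Engstr\"om and Haase \cite{AEH} and of Nguyen \cite{Nguyen} were obtained under the assumption that the number of modes is finite.

Wang \cite{Wang} removed that assumption for homoscedastic mixtures, using curve selection and Ax's functional-transcendence theorem \cite{Ax}. Am\'endola and Rodriguez \cite{AR} and Okuno \cite{Okuno} extended Wang's method to arbitrary covariances by means of the ridgeline of Ray and Lindsay \cite{RL}. In \cite{AR} the result is deduced from a finiteness criterion for mixtures of exponentials of polynomials.

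We give a simpler proof of that criterion (Theorem~\ref{thm:criterion}) and of the Gaussian theorem.

\begin{theorem}[Gaussian mixtures have finitely many modes \cite{AR,Okuno}]\label{thm:gauss}
For $i=1,\dots,k$, take $w_i>0$, $\mu_i\in\RR^d$ and a symmetric positive definite $d\times d$ matrix $\Sigma_i$. The function
\[
f(x)=\sum_{i=1}^k\frac{w_i}{\sqrt{\det(2\pi\Sigma_i)}}
\exp\Bigl(-\tfrac12(x-\mu_i)^\top\Sigma_i^{-1}(x-\mu_i)\Bigr)
\]
has only finitely many critical points in $\RR^d$, and hence only finitely many modes.
\end{theorem}

Following Wang, we apply differential algebra to an analytic path of critical points. The new step exploits the fact that $f$ is constant on such a path. This gives an explicit linear relation whose coefficients are the $k$ summands of $f$, and Taylor's formula lets us freeze those coefficients at one point. The only results quoted in the proof are curve selection and textbook field theory. Two short computations, Lemma~\ref{lem:log} and identity \eqref{eq:commutator}, come from Ax \cite{Ax} and Rosenlicht \cite{Ros}; we prove both in full.

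Section~\ref{sec:setup} defines the frozen polynomial of a mixture, and Section~\ref{sec:background} collects what we need about derivations. Section~\ref{sec:bridge} shows that the frozen polynomial is constant along critical paths and deduces the criterion. Theorem~\ref{thm:gauss} is proved in Section~\ref{sec:gauss}. Section~\ref{sec:discussion} compares the proof with the earlier ones, draws two further consequences, and examines the hypotheses.

\section{Frozen polynomials and critical paths}\label{sec:setup}

\subsection{The frozen polynomial}

Throughout the paper,
\begin{equation}\label{eq:mixture}
f=\sum_{i=1}^k w_ie^{h_i},\qquad w_i>0,\quad h_i\in\RR[x_1,\dots,x_d],
\end{equation}
and $\Crit(f)\subseteq\RR^d$ is the zero set of $\nabla f=\sum_i w_ie^{h_i}\nabla h_i$. Adapting the terminology of \cite{AR}, we call the vector of summands $(w_ie^{h_i(p)})_i$ the \emph{profile} at $p$.

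\begin{definition}
The \emph{frozen polynomial} at $p\in\RR^d$ is
\[
Q_p(x):=\sum_{i=1}^k w_ie^{h_i(p)}\,h_i(x).
\]
\end{definition}

Note that $\nabla Q_p(p)=\nabla f(p)$. Up to normalization, $Q_p$ is the function maximized in one step of the modal EM algorithm started at $p$ \cite{CP,LRL}.

\subsection{Critical paths}

A \emph{critical path through $p$} is a real-analytic map $\eta:(-\varepsilon,\varepsilon)\to\RR^d$ with $\eta(0)=p$ and image in $\Crit(f)$.

Such paths come from the Curve Selection Lemma (\cite[\S19]{Loj}; see also \cite[Lemma~2.2.3]{Val}): \emph{if $A\subseteq\RR^d$ is semianalytic and $p\in\overline A$, there is a real-analytic map $\eta:(-\varepsilon,\varepsilon)\to\RR^d$ with $\eta(0)=p$ and $\eta((0,\varepsilon))\subseteq A$.} Any set defined by finitely many analytic equations and inequalities is semianalytic. When $A\subseteq\Crit(f)$, the identity theorem applied to $\nabla f\circ\eta$ shows that $\eta$ is a critical path. The choice $A=\{x:\nabla f(x)=0,\ \|x-p\|^2>0\}$ gives the following.

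\begin{lemma}[Curve selection]\label{lem:curve}
Through every non-isolated point $p$ of $\Crit(f)$ there is a nonconstant critical path.
\end{lemma}

\section{Background on derivations}\label{sec:background}

A \emph{derivation} of a field $K\supseteq\RR$ is an $\RR$-linear map $\theta:K\to K$ with $\theta(ab)=a\,\theta b+b\,\theta a$. It vanishes on $\RR$ and obeys the chain rule for real polynomials. The commutator $[\theta_1,\theta_2]=\theta_1\theta_2-\theta_2\theta_1$ of two derivations is a derivation. Since the characteristic is zero, a derivation extends uniquely to every algebraic extension \cite[Ch.~VIII, \S5]{Lang}.

The next lemma is a weak form of a lemma of Ax and Rosenlicht \cite{Ax,Ros}. Its proof is the classical summation over conjugates from the theory of elementary integrals.

\begin{lemma}[Logarithmic derivatives]\label{lem:log}
Let $g\in K$, $y_1,\dots,y_k\in K\setminus\{0\}$ and $c_1,\dots,c_k\in\RR$. If
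\[
\theta g=\sum_{i=1}^k c_i\frac{\theta y_i}{y_i}
\]
for every derivation $\theta$ of $K$, then $g$ is algebraic over $\RR$.
\end{lemma}

\begin{proof}
Otherwise $g$ belongs to a transcendence basis of $K$ over $\RR$. Let $E$ be the field generated over $\RR$ by the other basis elements, so that $K$ is algebraic over the rational function field $E(g)$. Extend $\theta=d/dg$ from $E(g)$ to $K$, and then to an algebraic closure $\overline K$. By hypothesis, $1=\sum_i c_i\,\theta y_i/y_i$.

Let $L\subseteq\overline K$ be a finite Galois extension of $E(g)$ containing the $y_i$, with group $G$. By uniqueness of extensions, $\theta$ preserves $L$ and commutes with $G$. Summing the conjugates of the last equation gives
\[
|G|=\sum_{i=1}^k c_i\frac{\theta N_i}{N_i},
\qquad N_i:=\prod_{\sigma\in G}\sigma(y_i)\in E(g)\setminus\{0\}.
\]
This is impossible, because the logarithmic derivative of a nonzero rational function of $g$ vanishes at $g=\infty$.
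\end{proof}

\section{Freezing the profile along a critical path}\label{sec:bridge}

All our results follow from the next proposition.

\begin{proposition}[Constancy of the frozen polynomial]\label{prop:frozen}
If $\eta$ is a critical path through $p$, then $Q_p\circ\eta$ is constant.
\end{proposition}

\begin{proof}
The real-analytic functions on $I=(-\varepsilon,\varepsilon)$ form an integral domain. Let $\cM$ be its fraction field, with the derivation $D=d/dt$. Put $u_i=h_i\circ\eta$ and $y_i=w_ie^{u_i}$. For an arbitrary derivation $\theta$ of $\cM$, define
\[
\omega_i(\theta):=\frac{\theta y_i}{y_i}-\theta u_i\in\cM .
\]
This measures the failure of $\theta$ to obey the chain rule for the exponential.

\smallskip\noindent\emph{Step 1: a linear relation.}
The function $\sum_i y_i=f\circ\eta$ is constant, so $\sum_i\theta y_i=0$. The $h_i$ are polynomials, so
\[
\sum_i y_i\,\theta u_i=\sum_i y_i\,\nabla h_i(\eta)\cdot\theta\eta=\nabla f(\eta)\cdot\theta\eta=0,
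\]
where $\theta\eta=(\theta\eta_1,\dots,\theta\eta_d)$. Subtracting, we obtain
\begin{equation}\label{eq:relation}
\sum_i y_i\,\omega_i(\theta)=0\qquad\text{for every derivation $\theta$ of $\cM$.}
\end{equation}

\smallskip\noindent\emph{Step 2: freezing the coefficients.}
The quotient rule gives
\[
\frac{[D,\theta]y_i}{y_i}=D\Bigl(\frac{\theta y_i}{y_i}\Bigr)-\theta\Bigl(\frac{Dy_i}{y_i}\Bigr)
=D\Bigl(\frac{\theta y_i}{y_i}\Bigr)-\theta Du_i .
\]
After subtracting $[D,\theta]u_i$, this reads
\begin{equation}\label{eq:commutator}
\omega_i([D,\theta])=D\,\omega_i(\theta).
\end{equation}
Fix $\theta$ and write $a_i=\omega_i(\theta)$. Applying \eqref{eq:relation} to $\theta,\ [D,\theta],\ [D,[D,\theta]],\dots$ yields
\[
\sum_i y_i\,D^na_i=0\qquad\text{for all }n\geq0.
\]
The $a_i$ are analytic outside a discrete set $P\subset I$, the zeros of their denominators. For $s\in I\setminus P$, the last display says that $t\mapsto\sum_i y_i(s)a_i(t)$ has zero Taylor series at $t=s$. Being a quotient of analytic functions on $I$, it vanishes for all $t\in I\setminus P$. Letting $s\to0$ with $t$ fixed, we get
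\begin{equation}\label{eq:frozen}
\sum_i y_i(0)\,\omega_i(\theta)=0\qquad\text{for every derivation $\theta$ of $\cM$.}
\end{equation}

\smallskip\noindent\emph{Step 3: conclusion.}
Equation \eqref{eq:frozen} is the hypothesis of Lemma~\ref{lem:log} for $c_i=y_i(0)$ and $g=\sum_i c_iu_i=Q_p\circ\eta$. So $g$ is algebraic over $\RR$ and takes only finitely many values. As $g$ is continuous on $I$, it is constant.
\end{proof}

A reader interested only in Gaussians can go directly to Section~\ref{sec:gauss}. For general exponents we add the equality case of the convexity inequality behind the EM algorithm.

\begin{theorem}[Real ridgeline criterion]\label{thm:criterion}
Let $f$ be as in \eqref{eq:mixture}.
\begin{enumerate}
\item[(a)] Every $h_i$ is constant along every critical path.
\item[(b)] Suppose that $\Crit(f)$ is compact and that, for each $\beta\in\RR_{>0}^k$, the system
\begin{equation}\label{eq:ridge}
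\sum_{i=1}^k\beta_i\nabla h_i(x)=0
\end{equation}
has finitely many real solutions. Then $f$ has finitely many critical points.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\eta$ be a critical path through $p$. Put $c_i=w_ie^{h_i(p)}>0$ and $\delta_i=h_i\circ\eta-h_i(p)$. Both $f$ and $Q_p$ are constant along $\eta$, so
\[
\sum_i c_i\bigl(e^{\delta_i}-1-\delta_i\bigr)
=\bigl(f\circ\eta-f(p)\bigr)-\bigl(Q_p\circ\eta-Q_p(p)\bigr)=0 .
\]
Since $e^\delta>1+\delta$ for real $\delta\neq0$, every $\delta_i$ vanishes.

(b) By (a), a critical path through $p$ lies in the finite solution set of \eqref{eq:ridge} with $\beta_i=c_i$, so it is constant. By Lemma~\ref{lem:curve}, the compact set $\Crit(f)$ is discrete, hence finite.
\end{proof}

Part (b) contains the ridgeline criterion \cite[Theorem~4.2]{AR}. That theorem assumes compactness, and finite fibers of the ridgeline correspondence over a Zariski-open set of complex profiles containing all positive ones. The fiber over a positive $\beta$ is the set of all complex solutions of \eqref{eq:ridge}, so these hypotheses imply ours.

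\section{Application to Gaussian mixtures}\label{sec:gauss}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The mixture has the form \eqref{eq:mixture} with quadratic $h_i$ and $\nabla h_i(x)=-\Sigma_i^{-1}(x-\mu_i)$. For large $\|x\|$ we have $x\cdot\nabla h_i(x)<0$ for all $i$, and so $x\cdot\nabla f(x)<0$. The closed set $\Crit(f)$ is therefore compact.

Let $p\in\Crit(f)$. The quadratic $Q_p$ has gradient $\nabla f(p)=0$ at $p$, and its Hessian $-\sum_i w_ie^{h_i(p)}\Sigma_i^{-1}$ is negative definite. Hence $Q_p(x)<Q_p(p)$ for all $x\neq p$. By Proposition~\ref{prop:frozen}, every critical path through $p$ is constant, and by Lemma~\ref{lem:curve}, $p$ is isolated. A compact discrete set is finite.
\end{proof}

\section{Discussion and conclusion}\label{sec:discussion}

\subsection{Comparison with the earlier proofs}

The shortest earlier proof we know is Okuno's \cite{Okuno}. It also starts from compactness and curve selection. In our notation, it then expresses $\eta$ rationally in the $y_i$ and chooses $s$ of the $u_i$ that form a $\QQ$-basis of their span modulo constants. It deduces that the field generated by the $u_i$ and $y_i$ has transcendence degree at most $s$, and quotes Ax's theorem for the lower bound $s+1$.

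The proof of Ax's theorem, in turn, finds a linear relation among the forms $dy_i/y_i-du_i$ by counting dimensions in a module of K\"ahler differentials. It descends to a relation with constant coefficients, and from that extracts a relation among the $u_i$ with rational coefficients.

Here the relation \eqref{eq:relation} is simply written down, so no dimensions are counted. Its coefficients are known and positive, so concavity finishes the proof and rational coefficients are never needed. The ridgeline parameterization and both transcendence degree bounds drop out. Of Ax's proof, only \eqref{eq:commutator} and Lemma~\ref{lem:log} remain.

\subsection{Beyond Gaussian components}

Because Theorem~\ref{thm:criterion} involves only real solutions, its hypotheses can be checked by convexity.

\begin{corollary}[Log-concave components]\label{cor:concave}
If each $h_i$ in \eqref{eq:mixture} is concave and each $e^{h_i}$ is integrable, then $\Crit(f)$ is finite.
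\end{corollary}

\begin{proof}
Each set $\{h_i>a\}$ is open, convex and of finite volume, hence bounded. So $h_i(x)\to-\infty$ as $\|x\|\to\infty$. By concavity, $x\cdot\nabla h_i(x)\le h_i(x)-h_i(0)<0$ for large $\|x\|$, so $\Crit(f)$ is compact.

For positive $\beta$, the real solutions of \eqref{eq:ridge} are the maximizers of the concave polynomial $\sum_i\beta_ih_i$. If there were two, this polynomial would be constant on the segment joining them, hence on a line, although it tends to $-\infty$. Theorem~\ref{thm:criterion}(b) applies.
\end{proof}

This includes the separable even-power mixtures of \cite[Section~6]{AR}. It also includes components proportional to $\exp(-\|x-\mu_i\|^4)$, for which the complex criterion can fail. Indeed, for $k=2$ and $d\geq3$, the system \eqref{eq:ridge} holds on the infinite set of common complex zeros of the two quadrics $\sum_j(x_j-\mu_{ij})^2$, $i=1,2$.

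\subsection{The critical set is algebraic}

Theorem~\ref{thm:criterion}(a) also describes infinite critical sets. For this we use a theorem of Khovanskii \cite{Kho}: \emph{a subset of $\RR^d$ defined by finitely many polynomial equations in $x,e^{h_1(x)},\dots,e^{h_k(x)}$ has finitely many connected components.}

\begin{corollary}[Structure of the critical set]\label{cor:algebraic}
For every $f$ as in \eqref{eq:mixture}, the set $\Crit(f)$ is the union of finitely many of the real algebraic sets
\[
V_p=\{x\in\RR^d:\ \nabla Q_p(x)=0,\ \ h_i(x)=h_i(p)\text{ for all }i\},\qquad p\in\Crit(f).
\]
In particular, Theorem~\ref{thm:criterion}(b) holds without the compactness hypothesis.
\end{corollary}

\begin{proof}
Write $h=(h_1,\dots,h_k)$ and let $p\in\Crit(f)$. If $p$ were in the closure of the semianalytic set $\{x\in\Crit(f):h(x)\neq h(p)\}$, curve selection would give a critical path contradicting Theorem~\ref{thm:criterion}(a). So $h$ is locally constant on $\Crit(f)$, and by Khovanskii's theorem it takes finitely many values there.

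Where $h(x)=h(p)$ we have $\nabla f(x)=\nabla Q_p(x)$. Hence $V_p=\{x\in\Crit(f):h(x)=h(p)\}$, which proves the first claim. The second follows because each $V_p$ consists of real solutions of one system \eqref{eq:ridge}.
\end{proof}

\subsection{Signed weights and non-polynomial exponents}

The proof of Proposition~\ref{prop:frozen} works for any nonzero real weights, but Theorem~\ref{thm:criterion}(a) needs positivity. The function $(e^{x_1}+e^{x_2}-1)^2$ expands into a signed sum of exponentials. It is critical along the curve $e^{x_1}+e^{x_2}=1$, on which the exponent $x_1$ varies.

That the $h_i$ are polynomials enters Proposition~\ref{prop:frozen} only through the chain rule in Step~1, and analyticity is not enough. The functions $h_1=-\log(1+e^{x})$ and $h_2=-\log(1+e^{-x})$ are analytic and strictly concave, and $e^{h_1}+e^{h_2}=1$. Every point of $\RR$ is critical for this sum, but $Q_0=(h_1+h_2)/2$ is not constant.

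\subsection{The number of modes}

As observed in \cite{AR}, Theorem~\ref{thm:gauss} makes the bounds of \cite{AEH,Nguyen} unconditional. The largest number $m(d,k)$ of modes of a $k$-component Gaussian mixture in $\RR^d$ is therefore finite. The argument given here is qualitative and does not improve those bounds. To our knowledge, determining $m(d,k)$ in general is still open.

\end{document}
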